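# Bounded-Error Inference in Networks with Arbitrarily Many Discrete Children of Continuous Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Bayesian networks often contain discrete variables that depend on continuous ones through *softmax* CPDs. Lerner, Segal and Koller showed that inserting these CPDs together yields the exact discrete distribution, at a quadrature cost exponential in the integration dimension $r$. Inserting them one at a time, with a Gaussian fit after each, is much cheaper. In this paper, we ask whether the error of the cheaper method can grow without bound as CPDs are added. We prove that its output $Q$ and the true distribution $P$ satisfy $\mathrm{KL}(Q\|P)\le rF(s)$, where $s$ is the largest slope of a CPD. The bound does not depend on the number of CPDs or on their thresholds, directions or numbers of values, and it allows feedback from discrete to continuous variables. We also give matching examples: the worst case is $\Theta(rs^2)$ for flat CPDs and $r\exp(\exp(s^2+O(\log s)))$ for sharp ones. In contrast, $\mathrm{KL}(P\|Q)$ is unbounded at every positive slope, already for $r=2$.

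## 1 Introduction

Many systems are observed and controlled through discrete devices: an alarm sounds when a pressure is high, and a valve opens when a tank is nearly full. *Conditional linear Gaussian (CLG)* networks [11] cannot express such dependencies. *Augmented* CLG networks express them with softmax conditional probability distributions (CPDs) for discrete children of continuous parents.

Lerner, Segal and Koller [14] gave an inference algorithm for these networks. It multiplies a Gaussian by the softmax CPDs and replaces the product by a Gaussian with the same mass, mean and covariance. It is exact, in the sense of discrete probabilities and first two moments, if all the CPDs of a continuous connected component are inserted *jointly*. When that integral is too large, they suggest inserting the CPDs *separately*. In experiments with two CPDs, they found the resulting error to be small, and larger for sharp sigmoids than for flat ones.

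Unfortunately, an experiment with two CPDs says little about the case in which separate insertion is needed, namely when there are many. Each Gaussian fit discards information, and later CPDs can magnify the loss. Separate insertion is an instance of *assumed density filtering* [15, 17]. The guarantees that we know for methods of this kind rely on mixing dynamics that erase old errors [5], or on a regular stream of observations that outweighs them [12, 13, 17]. A Bayesian network need provide neither.

In this paper we determine the worst-case error over all networks. Our main idea is to treat the output $Q$ of the algorithm as a stochastic process in its own right. Under $Q$, every intermediate Gaussian has exactly the right conditional mean and covariance. The error is therefore of third order, and it can be charged to the variance that the insertions remove. Since there is only a bounded amount of variance to remove, the total error is bounded.

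We prove that $\mathrm{KL}(Q\|P)\le rF(s)$ for any number of CPDs (Theorem 1). For flat CPDs, the marginal of a sensor has relative error $O(s^4)$, whatever the dimension and however unlikely the reading (Theorem 2). We then show that the growth of $F$, quadratic at first and doubly exponential later, is unavoidable even when all CPDs are identical (Theorem 3). Finally, we show that the direction of the divergence is essential (Theorem 4).

## 2 Augmented CLG Networks

In an augmented CLG network, each continuous node is an affine function of its continuous parents plus independent Gaussian noise. Each discrete node has a softmax CPD in its continuous parents. In both cases the parameters may depend on the discrete parents. We regard a table as a softmax with zero weights, omitting values of probability zero. As in [14], a discrete node that has continuous parents is called *CD*.

It is convenient to work with the vector $X\sim N(0,I_d)$ of standardized noise terms. Let $A_1,\dots,A_n$ be the discrete nodes in a topological order. Once $a_1,\dots,a_{t-1}$ are fixed, every continuous parent of $A_t$ is an affine function of $X$. Hence
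$$
P(\boldsymbol a,x)=N(x;0,I)\prod_{t=1}^n p_{t,a_t}(x),\qquad p_{t,a}(x)=\exp\big(w_{t,a}\cdot x+b_{t,a}-L_t(x)\big),
$$
where $L_t(x)=\log\sum_a e^{w_{t,a}\cdot x+b_{t,a}}$. The parameters at step $t$ may depend arbitrarily on $a_1,\dots,a_{t-1}$. Given $\boldsymbol a$, the continuous nodes are an affine image of $X$, so upper bounds on the error for $(\boldsymbol A,X)$ also hold for the original variables.

Two quantities will matter.

- The *slope* $s$ is the maximum of $|w_{t,a}-w_{t,b}|$ over all steps, values and histories. It is the largest standard deviation of a log-odds under the CLG part of the network.
- The *integration dimension* $r\le d$ is the maximum over $\boldsymbol a$ of the dimension spanned by the vectors $w_{t,a}-w_{t,b}$.

We write $|v|_\Sigma^2=v^T\Sigma v$. The letter $C$ denotes absolute constants, not always the same.

We collect some properties of a single softmax, dropping the index $t$. Each $\log p_a$ is concave, with gradient of norm at most $s$. Thus, for every point $m$,
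$$
p_a(x)\le p_a(m)\,e^{\lambda_a\cdot(x-m)},\qquad \lambda_a=\nabla\log p_a(m),\quad|\lambda_a|\le s. \tag{1}
$$
Directly from the definition,
$$
p_a(x)/p_a(x+z)=\textstyle\sum_b p_b(x)\,e^{(w_b-w_a)\cdot z}. \tag{2}
$$
The Hessian of $L$ is the covariance of the weights:
$$
H(x)=\tfrac12\textstyle\sum_{a,b}p_a(x)p_b(x)(w_a-w_b)(w_a-w_b)^T\preceq s^2I. \tag{3}
$$
Since $v^TH(x)v=\min_y\sum_ap_a(x)(w_a\cdot v-y)^2$, inequality (1) gives the self-concordance property (cf. [2])
$$
H(x+z)\preceq e^{s|z|}H(x). \tag{4}
$$

## 3 Joint and Separate Insertion

Both versions of the algorithm of [14] keep one weighted Gaussian for every assignment $\boldsymbol a$. Joint insertion computes the mass and first two moments of $P(\boldsymbol a,\cdot)$ by an integral of dimension at most $r$. The resulting discrete distribution is exactly $P(\boldsymbol a)$.

Separate insertion starts with $q_0=N(0,I)$. At step $t$ it computes
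$$
\pi_{t,a}=E_{q_{t-1}}[p_{t,a}],\qquad \tilde q_t=q_{t-1}\,p_{t,a_t}/\pi_{t,a_t},
$$
and lets $q_t=N(m_t,\Sigma_t)$ be the Gaussian with the mean and covariance of $\tilde q_t$. For a binary node, this requires only one-dimensional integrals. The output is the probability distribution
$$
Q(\boldsymbol a,x)=q_n(x)\prod_{t=1}^n\pi_{t,a_t}.
$$
We assume throughout that the integrals are evaluated exactly. If no CD node is an ancestor of another, every order of the CD CPDs extends to a topological order, so our results cover all insertion orders.

Under $Q$, the variables $A_1,A_2,\dots$ are drawn in turn with probabilities $\pi_{t,a}$, and $X$ is drawn last. We write $\mathcal F_t$ for the history $A_1,\dots,A_t$. Expectations without a subscript are under $Q$.

## 4 Error Propagation

One might hope to bound the total error by adding up the local errors $\mathrm{KL}(\tilde q_t\|q_t)$. The difficulty is that each local error is measured under $\tilde q_t$, whereas later insertions may move mass to places where the fit was poor. In this section we describe what one insertion does, express the total error through this later movement, and then bound the movement.

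### 4.1 A single insertion

Suppose that we insert a softmax of slope at most $s$ into $q=N(m,\Sigma)$, where $0\prec\Sigma\preceq I$. Let $\pi_a=E_q[p_a]$ and $\tilde q_a=qp_a/\pi_a$, and write the fitted Gaussian as $q_a=N(m+\delta_a,\Sigma-D_a)$. Define
$$
\kappa(\ell)=\tfrac12(1+s^2)e^{s\ell}.
$$

**Lemma 1** *For all values $a$ and vectors $v$:*

*(a) $\sum_b\pi_b\delta_b=0$, and $G:=\sum_b\pi_b\delta_b\delta_b^T$ equals $\sum_b\pi_bD_b$.*

*(b) $|v\cdot\delta_a|\le s|v|_\Sigma$ and $0\preceq D_a\preceq s^2\Sigma$.*

*(c) $e^{-3s^2}\Sigma H(m)\Sigma\preceq D_a\preceq e^{5s^2}\Sigma H(m)\Sigma$. In particular, $G\preceq e^{8s^2}D_a$.*

*(d) If $|\lambda|\le\ell$, then $\sum_b\pi_b\exp\big(\lambda\cdot\delta_b-\kappa(\ell)\lambda^TD_b\lambda\big)\le1$.*

**Proof:** Part (a) compares the first two moments on the two sides of $\sum_b\pi_b\tilde q_b=q$.

For the other parts we use the Cramér–Rao and Brascamp–Lieb [6] inequalities. For a smooth density $\nu\propto e^{-U}$ with $\nabla^2U$ bounded and uniformly positive definite, they state that
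$$
(E_\nu\nabla^2U)^{-1}\preceq\mathrm{Cov}(\nu)\preceq E_\nu[(\nabla^2U)^{-1}].
$$
Let $\nu$ be $\tilde q_a$ or an exponential tilt of it, so that $\nabla^2U=\Sigma^{-1}+H$. For $0\preceq B\preceq s^2I$ we have $I-B\preceq(I+B)^{-1}\preceq I-B/(1+s^2)$. Applying this to $B=\Sigma^{1/2}H\Sigma^{1/2}$ and to its mean gives
$$
\frac{\Sigma\,E_\nu[H]\,\Sigma}{1+s^2}\preceq\Sigma-\mathrm{Cov}(\nu)\preceq\Sigma\,E_\nu[H]\,\Sigma. \tag{5}
$$
The second claim of (b) follows, since $\Sigma^2\preceq\Sigma$. Integration by parts gives $\delta_a=\Sigma g$ with $g=E_{\tilde q_a}[\nabla\log p_a]$. Since $|g|_\Sigma\le s$, the first claim follows by Cauchy–Schwarz.

For (c), let $R$ be a product of $k$ of the functions $p_b$, with repetitions allowed. Then
$$
e^{-ks^2/2}\le E_q[R]/R(m)\le e^{k^2s^2/2}. \tag{6}
$$
The upper bound follows from (1). For the lower bound, (2) and Jensen's inequality give $E_q[\log p_b]\ge\log p_b(m)-s^2/2$, and we use $E_q[R]\ge\exp E_q[\log R]$. Now apply (6) to the numerator and denominator of $E_{\tilde q_a}[p_bp_c]=E_q[p_ap_bp_c]/E_q[p_a]$. By (3),
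$$
e^{-2s^2}H(m)\preceq E_{\tilde q_a}[H]\preceq e^{5s^2}H(m).
$$
Together with (5), this proves (c).

For (d), let $\nu_\theta\propto e^{\theta\lambda\cdot x}\tilde q_a$, where $0\le\theta\le1$. There is a coupling of $\nu_\theta$ and $\nu_0$ under which the two points are always within distance $\ell$ (cf. [10]). To see this, run the two Langevin diffusions from the same point with the same Brownian motion. Since $\nabla^2U\succeq I$, their difference $Z$ satisfies $\frac12\frac{d}{dt}|Z|^2\le-|Z|^2+\ell|Z|$, so $|Z|\le\ell$ at all times. Any limit point of their joint laws is the required coupling.

By (4), we obtain $E_{\nu_\theta}[H]\preceq e^{s\ell}E_{\nu_0}[H]$. The two sides of (5) then give $\mathrm{Cov}(\nu_\theta)\succeq\Sigma-2\kappa(\ell)D_a$. Therefore
$$
\begin{aligned}
\log E_{\tilde q_a}\big[e^{\lambda\cdot(X-m)}\big]&=\lambda\cdot\delta_a+\int_0^1(1-\theta)\,\lambda^T\mathrm{Cov}(\nu_\theta)\lambda\,d\theta\\
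&\ge\lambda\cdot\delta_a+\tfrac12|\lambda|_\Sigma^2-\kappa(\ell)\lambda^TD_a\lambda .
\end{aligned}
$$
Exponentiate and average with weights $\pi_a$. The left side becomes $e^{|\lambda|_\Sigma^2/2}$, which proves (d). ∎

By (b), we have $0\prec\Sigma_t\preceq\Sigma_{t-1}\preceq I$ along every history, so the lemma applies at every step.

### 4.2 An identity for the error

We associate two numbers with step $t$:
$$
\eta_t=E\big[\mathrm{KL}(\tilde q_t\|q_t)\big],\qquad \gamma_t=E\big[L_t(X)-E_{q_{t-1}}[L_t]\big].
$$
The first is the local error. The second measures how much insertions $t,\dots,n$ change the expectation of one function, $L_t$.

**Lemma 2** *Under $Q$, the conditional mean and covariance of $X$ given $\mathcal F_t$ are $m_t$ and $\Sigma_t$. For every $k\le n$,*
$$
E\left[\log\frac{Q(A_1,\dots,A_k)\,q_k(X)}{P(A_1,\dots,A_k,X)}\right]=\sum_{t\le k}(\gamma_t-\eta_t). \tag{7}
$$
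*In particular, $\mathrm{KL}(Q\|P)=\sum_{t\le n}(\gamma_t-\eta_t)$.*

**Proof:** By Lemma 1(a), $m_t$ and $\Sigma_t+m_tm_t^T$ are martingales. This gives the first claim.

The ratio in (7) equals $\prod_{t\le k}q_t(X)/\tilde q_t(X)$. Given $\mathcal F_t$, the function $\log(q_t/\tilde q_t)$ is $L_t$ plus a polynomial of degree at most two. By the first claim, the polynomial has the same expectation under $Q(\cdot\mid\mathcal F_t)$ as under $\tilde q_t$. Hence
$$
E\Big[\log\frac{q_t(X)}{\tilde q_t(X)}\,\Big|\,\mathcal F_t\Big]=-\mathrm{KL}(\tilde q_t\|q_t)+E[L_t(X)\mid\mathcal F_t]-E_{\tilde q_t}[L_t].
$$
The function $L_t$ does not depend on $A_t$, and the average of $\tilde q_t$ over $A_t$ is $q_{t-1}$. Taking expectations and summing gives (7). ∎

Note that the local errors enter with a negative sign, so an upper bound can ignore them.

### 4.3 The effect of later insertions

It remains to bound the change in the expectation of a smooth function. We use a replacement argument of Lindeberg type, as in martingale central limit theorems [4]. A bound in terms of the largest third derivative would not suffice. A network can contain any number of CPDs whose thresholds lie far in the tails, and these remove almost no variance. We need a bound that is correspondingly small for them.

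**Lemma 3** *Fix a history $\mathcal F_t$, and let $f$ be smooth. Suppose that, for $3\le k\le6$,*
$$
|\nabla^kf(x)[z_1,\dots,z_k]|\le\sum_j\alpha_j\,e^{\lambda_j\cdot(x-m_t)}\max_i|v_j\cdot z_i|^k, \tag{8}
$$
*where the sum is finite, $\alpha_j\ge0$, $|v_j|\le s$ and $|\lambda_j|\le\ell\le2s$. Then*
$$
\big|E[f(X)\mid\mathcal F_t]-E_{q_t}[f]\big|\le Cs\,e^{15s^2+\kappa(\ell)\ell^2}\sum_j\alpha_j|v_j|_{\Sigma_t}^3 .
$$

**Proof:** We first consider one step $u>t$, in the notation of Lemma 1. Let $\phi_a(\theta)$ be the expectation of $f$ under $N(m+\theta\delta_a,\Sigma-\theta^2D_a)$. Thus $\phi_a(0)=E_q[f]$ and $\phi_a(1)=E_{q_a}[f]$. Put $\partial=\delta_a\cdot\nabla$, $\Delta=\mathrm{tr}(D_a\nabla^2)$ and $T=\partial-\theta\Delta$. Differentiating the Gaussian in $\theta$ applies $T$ to the integrand, so
$$
\phi_a'(0)=E_q[\partial f],\qquad\phi_a''(0)=E_q[(\partial^2-\Delta)f],
$$
and $\phi_a'''(\theta)$ is the expectation of $(T^3-3T\Delta)f$ under the interpolating Gaussian. By Lemma 1(a), the first two derivatives average to zero over $a$. Taylor's theorem gives
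$$
\Big|\sum_a\pi_aE_{q_a}[f]-E_q[f]\Big|\le\frac16\sum_a\pi_a\sup_{0\le\theta\le1}|\phi_a'''(\theta)|. \tag{9}
$$

The operator $\Delta$ is the average of $(Z\cdot\nabla)^2$ over $Z\sim N(0,D_a)$. Hence each term of $(T^3-3T\Delta)f$ is an average of derivatives of some order $k\in\{3,\dots,6\}$, taken along $\delta_a$ and independent copies of $Z$. Let
$$
y_{aj}^2=(v_j\cdot\delta_a)^2+v_j^TD_av_j .
$$
The average of $\max_i|v_j\cdot z_i|^k$ over these directions is at most $Cy_{aj}^k$. By Lemma 1(b), $y_{aj}\le\sqrt2\,s|v_j|_{\Sigma_t}\le\sqrt2\,s^2$, and so
$$
y_{aj}^k\le Ce^{3s^2}s\,|v_j|_{\Sigma_t}\,y_{aj}^2 .
$$
The expectation of $e^{\lambda_j\cdot(x-m)}$ under the interpolating Gaussian is at most $e^{s\ell+\ell^2/2}\le e^{4s^2}$. Also, $\sum_a\pi_ay_{aj}^2=2v_j^TG_uv_j$, where $G_u$ is the matrix $G$ of step $u$. Thus (9) is at most
$$
Cs\,e^{7s^2}\sum_j\alpha_j|v_j|_{\Sigma_t}\,e^{\lambda_j\cdot(m_{u-1}-m_t)}\,v_j^TG_uv_j. \tag{10}
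$$

We now sum over $u$. Fix $j$, drop it from the notation, and set
$$
M_u=\exp\big(\lambda\cdot(m_u-m_t)+\kappa(\ell)|\lambda|_{\Sigma_u}^2\big),\qquad W_u=e^{8s^2}|v|_{\Sigma_t}^2-\sum_{t<i\le u}v^TG_iv .
$$
By Lemma 1(d), $M_u$ is a supermartingale. By Lemma 1(c), $G_i\preceq e^{8s^2}(\Sigma_{i-1}-\Sigma_i)$ along every history, so $W_u\ge0$. Since $W_u$ is determined by $\mathcal F_{u-1}$,
$$
E[M_uW_u\mid\mathcal F_{u-1}]\le M_{u-1}W_{u-1}-M_{u-1}\,v^TG_uv .
$$
These inequalities telescope, and we obtain
$$
E\Big[\sum_{u>t}e^{\lambda\cdot(m_{u-1}-m_t)}v^TG_uv\,\Big|\,\mathcal F_t\Big]\le M_tW_t\le e^{8s^2+\kappa(\ell)\ell^2}|v|_{\Sigma_t}^2. \tag{11}
$$
Finally, $E[f(X)\mid\mathcal F_t]-E_{q_t}[f]$ is the conditional expectation of $\sum_{u>t}(E_{q_u}[f]-E_{q_{u-1}}[f])$. Combining (10) and (11) proves the lemma. ∎

## 5 Analysis

We can now bound the error independently of the number of CPDs.

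**Theorem 1** *For every augmented CLG network with slope $s$ and integration dimension $r$, separate insertion satisfies*
$$
\mathrm{KL}(Q\|P)\le F(s)\,E[\mathrm{tr}(I-\Sigma_n)]\le rF(s),
$$
*where $F(s)=Cs^2\exp\big(18s^2+\tfrac12s^2(1+s^2)e^{s^2}\big)$.*

**Proof:** We apply Lemma 3 to $f=L_t$ at time $t-1$, writing $p_a,w_a,m,\Sigma$ for $p_{t,a},w_{t,a},m_{t-1},\Sigma_{t-1}$.

Let $B$ be drawn from the softmax at $x$. Then $\nabla^kL_t(x)[z_1,\dots,z_k]$ is the joint cumulant of the variables $w_B\cdot z_i$. For $k\ge2$, it is unchanged if we replace $w_B$ by $w_B-w_b$ for a fixed $b$. A cumulant is a fixed linear combination of products of moments, so Hölder's inequality gives
$$
|\nabla^kL_t(x)[z_1,\dots,z_k]|\le C\sum_ap_a(x)\max_i|(w_a-w_b)\cdot z_i|^k\qquad(3\le k\le6).
$$
Average over $b$ with weights $p_b(m)$ and use (1). This gives (8) with $\ell=s$, $\alpha_{ab}=Cp_a(m)p_b(m)$ and $v_{ab}=w_a-w_b$. Therefore
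$$
\gamma_t\le Cs\,e^{15s^2+\kappa(s)s^2}E[\beta_t],\qquad\beta_t=\sum_{a,b}p_a(m)p_b(m)\,|w_a-w_b|_\Sigma^3. \tag{12}
$$

To sum the $\beta_t$ we use the potential $\mathrm{tr}\,\Sigma_t^{1/2}$, in the manner of elliptical potential arguments [7]. Concavity of this potential and Lemma 1(c) give
$$
\mathrm{tr}\,\Sigma^{1/2}-\mathrm{tr}\,\Sigma_t^{1/2}\ge\tfrac12\mathrm{tr}\big(\Sigma^{-1/2}(\Sigma-\Sigma_t)\big)\ge\tfrac12e^{-3s^2}\mathrm{tr}\big(\Sigma^{3/2}H(m)\big).
$$
By Jensen's inequality, $|v|_\Sigma^3\le|v|\,v^T\Sigma^{3/2}v$. Hence (3) gives $\beta_t\le2s\,\mathrm{tr}(\Sigma^{3/2}H(m))$. Along every history, it follows that
$$
\sum_t\beta_t\le4se^{3s^2}\mathrm{tr}(I-\Sigma_n^{1/2})\le4se^{3s^2}\mathrm{tr}(I-\Sigma_n).
$$
Together with (12) and Lemma 2, this proves the first inequality.

For the second, fix $\boldsymbol a$ and let $v$ be orthogonal to all the weight differences along $\boldsymbol a$. If $\Sigma_{t-1}v=v$, then Lemma 1(c) gives $v^T(\Sigma_{t-1}-\Sigma_t)v=0$, so $\Sigma_tv=v$. Thus $I-\Sigma_n$ has rank at most $r$, and its eigenvalues are at most one. ∎

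The theorem also controls queries with discrete evidence. Fix any set of discrete nodes, and let $\boldsymbol e$ range over its values. By the chain rule, the average of $\mathrm{KL}(Q(\cdot\mid\boldsymbol e)\|P(\cdot\mid\boldsymbol e))$ under $Q$ is at most $rF(s)$. For evidence drawn from the true distribution, Pinsker's inequality bounds the total variation distance:
$$
\sum_{\boldsymbol e}P(\boldsymbol e)\,\mathrm{TV}\big(Q(\cdot\mid\boldsymbol e),P(\cdot\mid\boldsymbol e)\big)\le2\,\mathrm{TV}(Q,P)\le\sqrt{2rF(s)}. \tag{13}
$$
For $s\le1$, this is $O(s\sqrt r)$.

For a single sensor, we can remove the dependence on $r$ as well and obtain a relative error bound.

**Theorem 2** *Let $s\le1$, and suppose that no proper ancestor of $A_t$ is a CD node. Then, for every value $a$,*
$$
|Q(A_t=a)-P(A_t=a)|\le Cs^4\,P(A_t=a).
$$

**Proof:** The discrete ancestors of $A_t$ have table CPDs, whose insertion does not change the Gaussian. We may therefore move them to the front of the order and condition on their values. The current Gaussian is then $N(0,I)$, and $p_a=p_{t,a}$ is a fixed function. We have $P(A_t=a)=E_{q_0}[p_a]$ and $Q(A_t=a)=E[E_{q_{t-1}}[p_a]]$.

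Differentiating the reciprocal of (2) at $z=0$ and applying Hölder's inequality gives, for $3\le k\le6$,
$$
|\nabla^kp_a(x)[z_1,\dots,z_k]|\le C\sum_bp_a(x)p_b(x)\max_i|(w_a-w_b)\cdot z_i|^k .
$$
By (1), condition (8) holds with $\ell=2s$ and $\alpha_b=Cp_a(0)p_b(0)$. Lemma 3, applied to the first $t-1$ insertions, bounds the error by $Cs^4p_a(0)$. Finally, $p_a(0)\le e^{s^2/2}P(A_t=a)$ by (6). ∎

When the CPDs are sharp, we can flatten them by splitting the prior into narrow components, as in a Gaussian sum filter [1]. Theorem 1 shows that one split, made in advance, suffices for any number of CPDs.

**Corollary 1** *Let $s>0$ and $0<\epsilon<1$. There is a mixture of at most $(C(1+s)d/\epsilon)^{3d}$ Gaussians with the following property. For every network with $d$ continuous nodes and slope at most $s$, running separate insertion from each component and mixing the outputs gives a distribution within total variation $\epsilon$ of $P$.*

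**Proof:** Let $\sigma=c\epsilon/((1+s)\sqrt d)$ for a small absolute constant $c$. Write $X=Y+\sigma Z$, with $Y\sim N(0,(1-\sigma^2)I)$ and $Z\sim N(0,I)$ independent. If $|Y|\le2\sqrt{d/\epsilon}$, let $\hat Y$ be the nearest point of a grid of mesh $\sigma\epsilon/(2\sqrt d)$. Otherwise, which has probability at most $\epsilon/4$, let $\hat Y=0$. The number of values of $\hat Y$ is within the stated bound.

Two Gaussians with covariance $\sigma^2I$ and means $y,\hat y$ are within total variation $|y-\hat y|/(2\sigma)$. Hence replacing $X$ by $\hat Y+\sigma Z$ changes $P$ by at most $\epsilon/2$. The new network has a discrete root $\hat Y$, noise vector $Z$, and slope at most $\sigma s$. By Theorem 1 and Pinsker's inequality, separate insertion adds an error of at most $C\sigma s\sqrt d\le\epsilon/2$. ∎

## 6 Worst-Case Networks

All our examples are built from one kind of CPD. An *alarm* with weight $w$ and rate $\epsilon\le1$ is a binary node with
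$$
p_1(x)=\frac{\epsilon e^{w\cdot x}}{1+\epsilon e^{w\cdot x}},\qquad L(x)=\log(1+\epsilon e^{w\cdot x}).
$$
We say that it *fires* if its value is 1, and that it is *silent* otherwise. For small rates, the insertion has an explicit form, which we derive in Appendix A.

**Lemma 4** *Let $|w|\le s$ and $\rho=\exp(w\cdot m+\frac12|w|_\Sigma^2)$. As $\epsilon\to0$, locally uniformly in $(m,\Sigma)$,*
$$
\pi_1=\epsilon\rho+O(\epsilon^2),\qquad\delta_1=\Sigma w+O(\epsilon),\qquad D_1=O(\epsilon),
$$
$$
\delta_0=-\epsilon\rho\,\Sigma w+O(\epsilon^2),\qquad D_0=\epsilon\rho\,\Sigma ww^T\Sigma+O(\epsilon^2).
$$
*Moreover, $\mathrm{KL}(\tilde q_a\|q_a)\le C_s\epsilon^2(1+e^{4w\cdot m})$ for all $m$, where $C_s$ depends only on $s$.*

We first show that Theorem 1 has the right growth. The lower bound holds for the discrete variables alone, on which joint insertion makes no error. Define
$$
\psi(z)=\int_0^z\frac{e^y-1-y-y^2/2}{y^2}\,dy,\qquad F_0(s)=\int_0^{s^2}\frac{e^{\psi(z)}-1}{z^2}\,dz .
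$$

**Theorem 3** *Consider networks with $r$ independent standard Gaussian roots, whose children all have the same sigmoid CPD of slope $s$. The supremum of $\mathrm{KL}(Q(\boldsymbol A)\|P(\boldsymbol A))$ over these networks is at least $rF_0(s)$.*

**Proof:** Both $P$ and $Q$ factor over the roots, so we may take $r=1$. Give the root an infinite sequence of alarms with weight $s$ and rate $\epsilon$. Let $J_\epsilon$ be the divergence between the two laws of the infinite sequence. It is the increasing limit of the divergences of the finite networks, so it suffices to show that $\liminf_{\epsilon\to0}J_\epsilon\ge F_0(s)$.

We start by recovering $X$ from the discrete variables. Under $Q$, the martingale $m_t$ is bounded in $L^2$, and we define $X$ to be its limit. Lemma 1(c) gives $\Sigma_{t-1}-\Sigma_t\ge e^{-3s^2}\Sigma_{t-1}^2H(m_{t-1})$. Since $H(m_t)\to H(X)>0$, we have $\Sigma_t\to0$. Thus $X$ has conditional mean $m_t$ and variance $\Sigma_t$, which is all that the proof of (7) uses.

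The conditional probability of firing tends to $p_1(X)$. By the strong law for martingale differences, so does the frequency of firing. Hence $X$ is the same function of the sequence under $Q$ as under $P$. For every $k$, it follows that
$$
J_\epsilon\ge\mathrm{KL}\big(Q(A_1,\dots,A_k,X)\,\|\,P(A_1,\dots,A_k,X)\big)\ge\sum_{t\le k}(\gamma_t-\eta_t).
$$
The second inequality is (7), after dropping the nonnegative term $E[\mathrm{KL}(Q(X\mid\mathcal F_k)\|q_k)]$.

By Lemma 1(d), $E[e^{\lambda m_t}]\le\exp(\kappa(|\lambda|)\lambda^2)$ for every $\lambda$, uniformly in $t$ and $\epsilon$. So the variables $\rho_t=\exp(sm_t+s^2\Sigma_t/2)$ are uniformly integrable, and Lemma 4 gives $\eta_t=O(\epsilon^2)$ uniformly in $t$. Take $k=\lfloor T/\epsilon\rfloor$ and $k'=\lfloor T'/\epsilon\rfloor$ for fixed $T,T'$. Convexity gives $E[L(X)]\ge E[L(m_{k'})]$, and $E_{q_t}[L]\le\epsilon\rho_t$. Therefore
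$$
J_\epsilon\ge k\,E[L(m_{k'})]-\epsilon\sum_{t<k}E[\rho_t]-O(\epsilon). \tag{14}
$$

Next we identify the limit as $\epsilon\to0$. Consider the Markov process $(m(\theta),\Sigma(\theta))$, started at $(0,1)$, in which $m$ jumps by $s\Sigma$ at rate $\rho=\exp(sm+s^2\Sigma/2)$. Between jumps it obeys
$$
\dot m=-\rho s\Sigma,\qquad\dot\Sigma=-\rho s^2\Sigma^2 .
$$
In the clock $N=\int\rho\,d\theta$, the jumps form a unit Poisson process $\Pi$, and
$$
\Sigma=\frac1{1+s^2N},\qquad m=\int_0^N\frac{s}{1+s^2u}\,d(\Pi_u-u).
$$
This martingale is bounded in $L^2$, so it converges to a limit $m(\infty)$. On almost every path, $\rho$ is therefore bounded above and away from zero. Hence there are finitely many jumps in finite time, and $N\to\infty$ as $\theta\to\infty$.

By Lemma 4, the insertions between two firings form an Euler scheme for the differential equations above, and the probability of silence over an interval tends to $\exp(-\int\rho\,d\theta)$. Induction on the number of firings shows that the state after $\lfloor\theta/\epsilon\rfloor$ insertions converges in law to $(m(\theta),\Sigma(\theta))$.

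In (14), let $\epsilon\to0$ and then $T'\to\infty$. We use Fatou's lemma for the first term and uniform integrability for the second, and obtain
$$
\liminf_{\epsilon\to0}J_\epsilon\ge\int_0^TE\big[e^{sm(\infty)}-\rho(\theta)\big]\,d\theta. \tag{15}
$$
Put $z=s^2\Sigma$, so that $dz=-z^2dN$. The exponential formula for Poisson integrals gives
$$
E\big[e^{sm(\infty)}\mid m(\theta),\Sigma(\theta)\big]=\exp\Big(sm(\theta)+\int_0^z\frac{e^y-1-y}{y^2}\,dy\Big)=\rho(\theta)\,e^{\psi(z)} .
$$
So the integrand in (15) is $E[\rho\,(e^{\psi(z)}-1)]$, which is nonnegative. As $T\to\infty$, the integral tends to $\int_0^\infty(e^{\psi(z)}-1)\,dN=F_0(s)$. ∎

Since $\psi(z)\ge z^2/12$, we have $F_0(s)\ge s^2/12$. For large $z$, we have $\psi(z)\sim e^z/z^2$. Theorems 1 and 3 thus give the worst case over all networks with slope $s$ and integration dimension $r$:
$$
\sup\mathrm{KL}(Q\|P)=\begin{cases}\Theta(rs^2)&\text{for }s\le1,\\[2pt] r\exp\big(\exp(s^2+O(\log s))\big)&\text{as }s\to\infty.\end{cases}
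$$

The same example shows that the order $s^4$ in Theorem 2 is best possible. Take $t=\lfloor\theta/\epsilon\rfloor$, and let $\epsilon\to0$ and then $\theta\to\infty$. By Fatou's lemma, the lower limit of $Q(A_t=1)/P(A_t=1)$ is at least $e^{-s^2/2}E[e^{sm(\infty)}]=e^{\psi(s^2)}\ge1+s^4/12$.

We now turn to the opposite divergence. Theorem 1 implies that the algorithm cannot give substantial probability to a sufficiently unlikely event. It can, however, rule out an event that really occurs.

**Theorem 4** *Let $s>0$.*

*(a) There is an infinite sequence of sigmoid children of two Gaussian roots, with slope at most $s$ and no discrete parents, for which*
$$
\mathrm{KL}\big(P(A_1,\dots,A_n)\,\|\,Q(A_1,\dots,A_n)\big)\to\infty .
$$
*With positive probability under $P$, the computed means $m_n$ are unbounded, although the exact posterior means converge.*

*(b) With a sufficiently large finite number of roots, and with discrete parents allowed, this probability can be made arbitrarily close to one.*

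**Proof:** The exact posterior means form an $L^2$-bounded martingale under $P$, so they converge almost surely. We construct alarms whose silence drives the computed mean to infinity.

A *block* of *cost* $\theta$ consists of $k$ alarms with the same weight $w$ and rate $\theta/k$. Suppose that all are silent. By Lemma 4, as $k\to\infty$ the state follows $\dot m=-\rho\Sigma w$ and $\frac d{d\theta}\Sigma^{-1}=\rho\,ww^T$, locally uniformly in the initial state. Let $z=|w|_\Sigma^2$ at the start, and let $N=\int\rho\,d\theta$. The limiting effect of the block is
$$
\Sigma^{-1}\mapsto\Sigma^{-1}+Nww^T,\qquad m\mapsto m-\frac{\Sigma w}{z}\log(1+Nz). \tag{16}
$$
Its $Q$-probability of silence tends to $e^{-N}$. Throughout the block, $\rho\ge e^{w\cdot m}/(1+Nz)$, where $m$ is the initial mean. Any prescribed $N$ is therefore reached at a cost
$$
\theta\le N(1+Nz)\,e^{-w\cdot m}. \tag{17}
$$

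A *stage* consists of two blocks with nearly parallel weights. Suppose that $I\preceq\Sigma^{-1}\preceq KI$, where $K$ exceeds a large absolute constant. Choose orthogonal unit vectors $u,v$ with $m=|m|u$.

The first block has $w=su$ and $N=K^4/s^2$. Here $\log(1+Nz)\le5\log K$ and $|\Sigma w|/z\le z^{-1/2}\le\sqrt K/s$. The resulting state $(m',\Sigma')$ thus satisfies
$$
s\,u\cdot m'\ge s|m|-5\log K,\qquad s|v\cdot m'|\le5\sqrt K\log K .
$$
Since $\Sigma'^{-1}=\Sigma^{-1}+K^4uu^T$, it also satisfies
$$
\Sigma'^{-1}\preceq2K^4I,\qquad u^T\Sigma'u\le K^{-4},\qquad v^T\Sigma'v\ge(v^T\Sigma'^{-1}v)^{-1}\ge K^{-1}.
$$

Choose the sign of $v$ so that $v^T\Sigma'u\ge0$. The second block has $w'=\frac s2(u+K^{-2}v)$ and $N'=1/z'$, where $z'=|w'|_{\Sigma'}^2$. The last display gives
$$
\frac{s^2}{8K^4}\le z'\le\frac{s^2}{K^4},\qquad v^T\Sigma'w'\ge\frac s{2K^3}.
$$
By (16), this block moves $s\,v\cdot m$ by at least $\frac12K\log2>K/3$, and it at most doubles the precision matrix. The final state $(m'',\Sigma'')$ therefore satisfies
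$$
s|m''|>K/4>100\log K^5,\qquad\Sigma''^{-1}\prec K^5I. \tag{18}
$$
These inequalities are strict, so they hold for actual blocks with $k$ large enough. We also take $k$ large enough that the $Q$-probability of a silent stage is at most $2e^{-K^4/s^2}$.

Suppose in addition that $s|m|\ge100\log K$. Then $w\cdot m\ge100\log K$ and $w'\cdot m'\ge45\log K$. By (17), the cost of the stage is at most
$$
(2K^{-92}+16K^{-41})/s^2\le K^{-40}/s^2. \tag{19}
$$

For (a), start from the prior in two dimensions and run stages with $K_{j+1}=K_j^5$. Each stage is designed for the history in which all earlier alarms are silent, so no discrete parents are needed. By (18), the bound (19) applies to every stage after the first. Hence the rates have a finite sum $\Theta$, and
$$
P(\text{all alarms are silent}\mid x)\ge\exp\big(-\Theta e^{s|x|}\big)>0 .
$$
On this event, $m_n$ is unbounded by (18). Let $S_n$ be the event that the first $n$ alarms are silent. Then $Q(S_n)\to0$, and the divergence is at least $P(S_n)\log(1/Q(S_n))-\log2$, which tends to infinity.

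For (b), truncate this network at a point where, on the silent history, the computed mean differs from the exact one. Choose a large $K$ such that $\Sigma^{-1}\preceq KI$ on every history of the truncated network. Take many independent copies of it, and let $m$ and $\mu$ be the computed and exact means after all their CPDs are inserted. By the law of large numbers, $s|m-\mu|\ge100\log K$ with $P$-probability as close to one as we wish.

On these histories, continue with the stages $K_1=K$, $K_{j+1}=K_j^5$, in the coordinates $x-\mu$. On the others, continue with zero weights. This is possible because the new alarms may have the discrete nodes of the copies as parents. Now (19) applies to every stage.

The exact posterior given the copies, and each of its exponential tilts, has covariance at most $I$ by the Brascamp–Lieb inequality. The posterior expectation of $e^{w\cdot(X-\mu)}$ is therefore at most $e^{s^2/2}$. By the union bound, some new alarm fires with probability at most $e^{s^2/2}s^{-2}\sum_jK_j^{-40}$, which is arbitrarily small for large $K$. If none fires, the computed means are unbounded. ∎

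## 7 Discussion

In this paper, we showed that the divergence $\mathrm{KL}(Q\|P)$ of separate insertion is bounded in terms of the slope and the integration dimension alone. The dimension, which enters the cost of joint quadrature exponentially, enters this error linearly. The results also quantify the difference between flat and sharp sigmoids observed in [14]. For flat CPDs, the whole joint distribution is accurate when $rs^2$ is small, and the marginal of each sensor is accurate in any dimension.

For sharp CPDs the bound is enormous, but reaching it takes an enormous network. For a binary node, $\gamma_t\le E[L_t(X)-L_t(m_{t-1})]\le s$, so Lemma 2 also gives $\mathrm{KL}(Q\|P)\le ns$ when all nodes are binary.

Earlier analyses of repeated approximation are of three main kinds. The first bounds the effect of each step on an existing error. Boyen and Koller [5] obtain a bound that is uniform in time because the dynamics contract the divergence, and Wang and Gorodetsky [18] use Lipschitz stability of the Bayesian update. Our networks need not forget anything, and Theorem 4 shows that an existing error can be amplified without limit.

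The second kind is statistical. Opper [17] derived asymptotic efficiency of Gaussian assumed density filtering, assuming convergence. Chen and Ryzhov [8] prove consistency for several related schemes, and Ohn [16] studies the predictive regret of approximate posteriors. The closest results compare the sequential approximation with the exact posterior in total variation. Lee, Choi and Chae [12] do so for variational updates on large batches. Lee, Choi, Kim and Chae [13] allow single observations, using a Newton-type update, a batch warm start, and information that grows linearly in every direction. Theorem 1 needs no batches, warm start or growth condition, and each CPD may be chosen in response to the earlier values. On the other hand, those results hold for a fixed true parameter, whereas ours average over the evidence, so neither implies the other.

The third kind concerns *martingale posteriors* [9], which are defined by feeding an update rule with its own predictions. Battaglia et al. [3] do this with variational updates and compare the result with the Bayesian posterior. Our distribution $Q$ is an object of this type. What is special to moment matching is that both conditional moments are exact at every step, which gives the identity of Lemma 2.

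Our analysis has some limitations. It assumes exact integrals, and it does not cover collapsing across discrete assignments or continuous evidence on descendants of CD nodes. Continuous evidence elsewhere is covered: we place its discrete ancestors first and condition on it, which increases neither $s$ nor $r$. The bound (13) is an average, and an individual unlikely assignment of many sensors can be handled badly. Finally, we do not know the best constant in the bound $\Theta(rs^2)$, or whether $\mathrm{KL}(P\|Q)$ is bounded when there is only one continuous node.

## A Proof of Lemma 4

Let $g(x)=1/(1+\epsilon e^{w\cdot x})$, so that $0\le1-g\le\epsilon e^{w\cdot x}$. Put $\nu_0=q$ and $\nu_1=N(m+\Sigma w,\Sigma)$. Since $q(x)e^{w\cdot x}=\rho\,\nu_1(x)$, we have
$$
\pi_1=\epsilon\rho\,E_{\nu_1}[g],\qquad\tilde q_a=\nu_a\,g/E_{\nu_a}[g].
$$
The bound on $1-g$ shows that $E_{\nu_1}[g]=1+O(\epsilon)$, and that the first two moments of $\tilde q_1$ are those of $\nu_1$ up to $O(\epsilon)$. This gives the expansions of $\pi_1$, $\delta_1$ and $D_1$. Lemma 1(a) gives $\pi_0\delta_0=-\pi_1\delta_1$ and $\pi_0D_0=G-\pi_1D_1$, and the expansions of $\delta_0$ and $D_0$ follow.

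Moment matching minimizes $\mathrm{KL}(\tilde q_a\|\cdot)$ over Gaussians, and the KL divergence is at most the $\chi^2$ divergence. Using also $1/E_{\nu_a}[g]\le E_{\nu_a}[1/g]$, we get
$$
\mathrm{KL}(\tilde q_a\|q_a)\le\frac{\mathrm{Var}_{\nu_a}(g)}{E_{\nu_a}[g]^2}\le\epsilon^2\,E_{\nu_a}\big[e^{2w\cdot X}\big]\Big(1+E_{\nu_a}\big[e^{w\cdot X}\big]\Big)^2\le C_s\epsilon^2(1+e^{4w\cdot m}).\qquad∎
$$

## References

[1] D. Alspach and H. Sorenson. Nonlinear Bayesian estimation using Gaussian sum approximations. *IEEE Trans. Automatic Control*, 17(4):439–448, 1972.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electronic J. Statistics*, 4:384–414, 2010.

[3] L. Battaglia, S. Cortinovis, C. Holmes, D. T. Frazier, and J. Jewson. Variational predictive resampling. arXiv:2605.11168, 2026.

[4] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probability*, 10(3):672–688, 1982.

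[5] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Proc. UAI*, 1998.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Functional Analysis*, 22:366–389, 1976.

[7] A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

[8] Y. Chen and I. O. Ryzhov. Consistency analysis of sequential learning under approximate Bayesian inference. *Operations Research*, 68(1), 2020.

[9] E. Fong, C. Holmes, and S. G. Walker. Martingale posterior distributions. *J. Roy. Stat. Soc. B*, 85(5), 2023.

[10] K. Khudiakova, J. Maas, and F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv preprint, 2024.

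[11] S. L. Lauritzen. Propagation of probabilities, means, and variances in mixed graphical association models. *JASA*, 87(420), 1992.

[12] J. Lee, J. Choi, and M. Chae. Online Bernstein–von Mises theorem. arXiv:2504.05661, 2025.

[13] J. Lee, J. Choi, D. Kim, and M. Chae. Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.

[14] U. Lerner, E. Segal, and D. Koller. Exact inference in networks with discrete children of continuous parents. In *Proc. UAI*, 2001. arXiv:1301.2289.

[15] T. Minka. Expectation propagation for approximate Bayesian inference. In *Proc. UAI*, 2001.

[16] I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

[17] M. Opper. A Bayesian approach to on-line learning. In D. Saad, editor, *On-Line Learning in Neural Networks*. Cambridge University Press, 1998.

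[18] L. Wang and A. A. Gorodetsky. A global Lipschitz stability perspective for understanding approximate approaches in Bayesian sequential learning. arXiv:2507.20379, 2025.
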